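# Confidence intervals for the high-dimensional sparse precision matrix: only the weak edges need to be few

Claude

*Autonomous unpublished manuscript*

We construct finite-sample confidence intervals for the entries of a sparse Gaussian precision matrix. Their non-normality is of order $(1+k)\log(np)/\sqrt n$, where $k$ is the largest number of weak edges at a node. In earlier bounds the maximal degree stands in place of $k$, so the degree has to be small compared with $\sqrt n/\log p$. Here it may be of order $n/\log(np)$. We need no irrepresentability condition, no eigenvalue bound and no lower bound on the non-zero entries. We also prove entrywise consistency and show that the resulting estimation rate is minimax optimal.

## 1. Introduction

Functional connectivity studies describe the brain by a network whose edges are partial correlations between regional fMRI signals. To decide whether such a network has changed, one needs confidence intervals for its edges. This is difficult when some regions have many connections or when several signals are nearly collinear.

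Let $X$ be an $n\times p$ matrix with i.i.d. rows $\mathcal N(0,\Sigma^*)$, and let $\Theta^*=\Sigma^{*-1}$ have at most $d$ non-zero entries per row. With $\hat\Sigma=X^TX/n$, Avanesov, Polzehl, and Tabelow 2016 study

$$\hat\Theta=\arg\min_{\Theta\succ0}\Big[\operatorname{tr}(\Theta\hat\Sigma)-\log\det\Theta+\sum_{i\ne j}\Lambda_{ij}|\Theta_{ij}|\Big]\tag{1.1}$$

for adaptive weights $\Lambda$. Under an irrepresentability condition and $d\lesssim\sqrt{n/\log p}$ they prove entrywise consistency. Their Theorem 4 bounds the non-normality of the de-sparsified estimator $2\hat\Theta-\hat\Theta\hat\Sigma\hat\Theta$. The bound improves as the penalty on the non-zero entries decreases, but it remains at least of order $d\log p/\sqrt n$ when that penalty vanishes.

The same order appears in Janková and van de Geer 2018 and in Ren et al. 2015, where nodewise regression replaces irrepresentability by bounded eigenvalues. Ren et al. also show that root-$n$ inference over all $d$-sparse matrices is impossible if $d\gg\sqrt n/\log p$ and $p\ge d^{\gamma}$ for some $\gamma>2$.

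In linear regression, large coefficients are known to be cheaper than small ones. See Feng and Zhang 2019 for estimation under restricted eigenvalue conditions, and Li 2020 for the bias of a de-biased lasso under irrepresentability. The latter is the closest precedent known to us. Misra, Vuffray, and Lokhov 2020 and Kelner et al. 2020 recover the graph without eigenvalue bounds, but this requires every edge to be strong.

We show that the barrier $\sqrt n/\log p$ concerns only the weak edges, those whose partial correlation is non-zero and at most of order $\sqrt{\log(np)/n}$. If each node has at most $k$ weak edges and $d\le cn/\log(np)$, our studentized estimator is within $C(1+k)\log(np)/\sqrt n$ of the standard normal law. The constants are absolute, and neither $k$ nor $d$ has to be known. For example, with $p$ polynomial in $n$, a node may have $n^{0.99}$ edges, of which $n^{0.49}$ are arbitrarily weak, and $\Theta^*$ may be arbitrarily ill-conditioned. Exact graph recovery is impossible in this setting. The price is that the weights in (1.1) are found by exhaustive search.

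Several ingredients are borrowed:

- Selection by pairwise tests follows Birgé 2006. Gao, Tai, and Aragam 2023 compare supports by least squares under a minimum-size constraint.
- The scale estimate and regression on a union of two candidates come from Misra, Vuffray, and Lokhov 2020.
- De-biasing through a convex program is due to Javanmard and Montanari 2014, and its degrees-of-freedom correction to Bellec and Zhang 2022.
- Lemma 1 is the perceptron argument of Novikoff 1962.

Section 2 fixes notation. Section 3 gives the assumptions, the estimators and the results, and Section 4 gives the proofs. Section 5 discusses limitations.

## 2. Notation

Put $L=\log(np)$, $N=\lfloor n/2\rfloor$, $\rho_{ij}=\Theta^*_{ij}/\sqrt{\Theta^*_{ii}\Theta^*_{jj}}$ and $S_i=\{j\ne i:\Theta^*_{ij}\neq0\}$. The first $N$ rows of $X$ form the *first half*, and the next $N$ rows form the *second half*. The Euclidean norm is $\|\cdot\|$, and $\|v\|_\Sigma^2=v^T\Sigma^*v$.

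The matrix $X_V$ consists of the columns in $V$. We write $\mathrm{RSS}_l(V)$ for the residual sum of squares of column $l$ regressed on the columns in $V\setminus\{l\}$. Recall that

$$z_V^T(X_V^TX_V)^{-1}z_V=\max_{\operatorname{supp}v\subseteq V}\frac{\langle z,v\rangle^2}{\|Xv\|^2},\qquad [(X_V^TX_V)^{-1}]_{ll}=\frac1{\mathrm{RSS}_l(V)}\quad(l\in V).\tag{2.1}$$

The set $\mathcal Z_h$ consists of all sums of $h$ signed standard basis vectors, so $\mathcal Z_0=\{0\}$ and $|\mathcal Z_h|\le(2p)^h$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3. Main results

### 3.1. Sparsity assumptions

**Assumption 1.** Every row of $\Theta^*$ has at most $d$ non-zero entries, and $n\ge C_0dL$ for a sufficiently large absolute constant $C_0$.

For an integer $1\le k\le d$ put
$$\tau=100\sqrt{L/N}+10^4\,kL/N .$$

**Assumption 2.** For every $i$, at most $k$ indices $j\in S_i$ satisfy $|\rho_{ij}|<30\tau$.

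For $k=d$, Assumption 2 always holds. For $k\le\sqrt{n/L}$, the cut-off $30\tau$ is of order $\sqrt{L/n}$.

### 3.2. Selection of the neighbourhoods

#### 3.2.1. Definition

On the first half compute the scale estimates $\omega_l=\max\{N/\mathrm{RSS}_l(V): l\in V,\ |V|\le d\}$.

Fix a node $i$. Coefficient vectors are indexed by $l\ne i$. A *candidate* is a set $A\not\ni i$ with $|A|\le d-1$. With $t_l=\tau\sqrt{\omega_l/\omega_i}$, define
$$\mathcal K(A)=\{x:\ |x_l|\le t_l\text{ for all }l\notin A,\quad |x_l|\ge14t_l\text{ for all but at most $k$ indices }l\in A\}.$$

Within one half, let $y$ be column $i$ and let $Z$ be the matrix of the other columns. For $|U|\le3d$, let $P_U$ be the projection onto the column space of $Z_U$, and put $P_U^\perp=I-P_U$. Let $Z_U^+x$ be the vector of least squares coefficients of $x$ on $Z_U$, padded with zeros. For a matrix $G$ of the same size as $Z$, with columns $G_l$, set
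$$b_U(x)=Z_U^+x+\frac{G^TP_U^\perp x}{N-|U|},\qquad D_U(A)=\min\{\|w\|:\ b_U(y-w)\in\mathcal K(A)\},$$
where $\min\emptyset=\infty$. Thus $D_U(A)$ is the smallest change of the response that makes the estimated coefficients agree with $A$.

Given a collection $\mathcal C$ of candidates, a base set $F$ and a level $s$, we say that $A\in\mathcal C$ *survives* if
$$D_U(A)\le\max\{D_U(B),s\}\quad\text{for all }B\in\mathcal C,\quad\text{where }U=F\cup A\cup B.$$

*Round 1.* Use the first half, all candidates, $G=0$, $F=\emptyset$ and the level $s_1=\sqrt{64kL/\omega_i}$. Let $A_0$ be the first survivor in a fixed order. Define
$$\mathcal L=\{\text{candidates }A:\ D_{A\cup A_0}(A)\le s_1,\ D_{A\cup A_0}(A_0)\le s_1\},$$
$$\mathcal U=\{(A_0\cup A\cup B)\setminus K:\ A,B\in\mathcal L,\ |K|\le k\}.$$

*Round 2.* Use the second half. Let $G$ minimize $\sum_l\|G_l\|^2/\omega_l$ subject to the convex constraints
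$$\|G_l\|^2\le4N\omega_l,\qquad |b_U(Zv)_l-v_l|\le210\sqrt{\omega_lkL}\;\frac{\|P_U^\perp Zv\|}{N}\tag{3.1}$$
for all $l$, all $U\in\mathcal U$ and all $v$ with at most $k$ non-zero entries. Let $\hat A_i$ be the first survivor for this $G$, with $\mathcal C=\mathcal L$, $F=A_0$ and the level $s_2=\sqrt{32L/\omega_i}$.

If a required object does not exist, put $\hat A_i=\emptyset$.

Round 1 leaves few unions $A_0\cup A$, but under collinearity they may still differ in many more than $k$ elements. Round 2 separates them by a statistic that barely changes when $k$ variables are added to $U$.

#### 3.2.2. Consistency result

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-C/n$,*
$$|\hat A_i\setminus S_i|\le k\quad\text{and}\quad|S_i\setminus\hat A_i|\le k\qquad\text{for all }i.$$

### 3.3. Refitted estimator

#### 3.3.1. Definition

Fix $i,j$, possibly equal, and candidates $A_i,A_j$ for these nodes. Unless stated otherwise, these are $\hat A_i,\hat A_j$. From now on the whole sample is used.

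Put $V_0=A_i\cup A_j\cup\{i,j\}$. For $l\in\{i,j\}$ let $K_l$ minimize
$$\mathrm{RSS}_l(V_0\cup K)+24L|K|/\omega_l\quad\text{over }|K|\le2d .$$
With $V=V_0\cup K_i\cup K_j$ and $\nu=n-|V|+1$, define
$$\hat\Omega=\nu(X_V^TX_V)^{-1},\qquad \hat T_{ij}=\hat\Omega_{ij},\qquad\hat\sigma^2_{ij}=\hat\Omega_{ii}\hat\Omega_{jj}+\hat\Omega_{ij}^2 .$$
Up to the factor $\nu/n$, the number $\hat T_{ij}$ is an entry of the de-sparsified solution of (1.1), with weights $0$ on $V\times V$ and $+\infty$ on the other off-diagonal pairs.

#### 3.3.2. Consistency result

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $r=C_1(\sqrt{L/n}+kL/n)$ for a suitable absolute constant $C_1$. With probability at least $1-C/n$,*
$$|\hat T_{ij}-\Theta^*_{ij}|\le r\sqrt{\Theta^*_{ii}\Theta^*_{jj}}\qquad\text{for all }i,j,$$
*and the sets $\hat S_i=\{j\ne i:|\hat T_{ij}|>2r(\hat T_{ii}\hat T_{jj})^{1/2}\}$ satisfy*
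$$\{j\ne i:|\rho_{ij}|>4r\}\subseteq\hat S_i\subseteq S_i .$$

### 3.4. Inference result

The following theorem is our main result. Write
$$\Delta_{ij}=\sup_x\Big|\mathbb P\Big\{\sqrt\nu\,(\hat T_{ij}-\Theta^*_{ij})/\hat\sigma_{ij}\le x\Big\}-\Phi(x)\Big| .$$

**Theorem 3.**

*(a) Under Assumptions 1 and 2, $\Delta_{ij}\le CkL/\sqrt n$ for all $i,j$. Moreover, uniformly over these models,*
$$|\hat T_{ij}-\Theta^*_{ij}|\big/\sqrt{\Theta^*_{ii}\Theta^*_{jj}}=O_{\mathbb P}\big(n^{-1/2}+kL/n\big).$$

*(b) Run the procedure with $d=\lfloor n/(C_0L)\rfloor$ and $k=\min\{d,\lceil\sqrt{n/L}\rceil\}$. Then refit once more from $\hat S_i,\hat S_j$, replacing either set by $\emptyset$ if it is not a candidate. Let $\Theta^*$ be any positive definite matrix with at most $d$ non-zero entries per row, and put*
$$k^*=\max_{l}\big|\{m\in S_l:|\rho_{lm}|\le C_2\sqrt{L/n}\}\big|$$
*for a suitable absolute constant $C_2$. Then, for all $i,j$,*
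$$\Delta_{ij}\le C\,\frac{(1+k^*)\log(np)}{\sqrt n}.$$

Hence the interval $\hat T_{ij}\pm\Phi^{-1}(1-\alpha/2)\hat\sigma_{ij}/\sqrt\nu$ has coverage within $2\Delta_{ij}$ of $1-\alpha$. Its asymptotic length is that of the classical interval for fixed $p$. The choice $k=d$ in (a) gives the earlier order of error, now without conditions on the spectrum or on irrepresentability.

The next result adapts the lower bound argument of Ren et al. 2015. If $\log n=O(\log p)$, it shows that the estimation rate in (a) is optimal. It also shows that the cut-off in (b) has the right order.

**Theorem 4.** *Let $p$ exceed an absolute constant, and let $n\ge C_0dL$, $2\le k<d$ and $k\le p^{1/3}$. For every estimator $\tilde\theta$ there is a $\Theta^*$ satisfying Assumptions 1 and 2, with eigenvalues in $[1/2,2]$, such that*
$$\mathbb P\big\{|\tilde\theta-\Theta^*_{12}|\ge c\,(n^{-1/2}+k\log p/n)\big\}\ge1/4 .$$
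*If $d\le p^{1/3}$ and the cut-off $30\tau$ in Assumption 2 is lowered to $\frac15\sqrt{\log p/n}$, the same lower bound holds with $d$ in place of $k$.*

## 4. Proofs

The procedure is equivariant under rescaling of the columns. In the proofs of Theorems 1–3 we therefore assume $\Theta^*_{ll}=1$ for all $l$.

Let $\mathcal T_1$ be the event that the first half $X^{(1)}$ satisfies
$$\tfrac12\|v\|_\Sigma^2\le\|X^{(1)}v\|^2/N\le2\|v\|_\Sigma^2\quad\text{for all $v$ with at most $4d$ non-zero entries.}$$
Define $\mathcal T_2$ likewise for the second half, and put $\mathcal T=\mathcal T_1\cap\mathcal T_2$. By Appendix B, $\mathbb P(\mathcal T)\ge1-1/n$.

The Cauchy–Schwarz inequality gives $\langle z,v\rangle^2\le z^T\Theta^*z\,\|v\|_\Sigma^2$. For $z=e_l$, equality holds at the $d$-sparse vector $v=\Theta^*e_l$. By (2.1), on $\mathcal T_1$ we thus have
$$\omega_l\in[1/2,2],\qquad t_l\in[\tau/2,2\tau].\tag{4.1}$$

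### 4.1. Greedy approximation

**Lemma 1.** *Let $M$ be positive semidefinite with diagonal entries at most $1$, and let $\gamma>0$. Suppose that $\Psi(z)=2\langle z,u\rangle-z^TMz$ is bounded above. Then there are $h\ge0$ and $z\in\gamma\mathcal Z_h$ with $\|u-Mz\|_\infty\le\gamma$ and $\Psi(z)\ge h\gamma^2$.*

*Proof.* Start from $z=0$. While $|(u-Mz)_l|>\gamma$ for some $l$, add $\gamma\operatorname{sign}((u-Mz)_l)e_l$ to $z$. Each step increases $\Psi$ by more than $2\gamma^2-\gamma^2$, so the process stops. □

**Lemma 2.** *Let $g_l\in\mathbb R^N$ be at most $p$ fixed vectors, let $\xi\sim\mathcal N(0,I_N)$, and let $H>0$. With probability at least $1-2e^{-H}$ there is a vector $w$ with*
$$\|w\|^2\le8H,\qquad|\langle g_l,\xi-w\rangle|\le2\sqrt L\,\|g_l\|\quad\text{for all }l.$$

*Proof.* Let $\Gamma$ have the normalized non-zero $g_l$ as columns. For fixed $w$ we have $\mathsf E\exp(\langle\xi,w\rangle/2-\|w\|^2/8)=1$. Also, $\sum_{h\ge0}(2p)^he^{-hL}\le2$. By Markov's inequality and a union bound, with probability at least $1-2e^{-H}$,
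$$4\langle\xi,w\rangle-\|w\|^2\le8(hL+H)\quad\text{for all $h$ and all }w=\Gamma z\text{ with }z\in2\sqrt L\,\mathcal Z_h .$$
Apply Lemma 1 with $M=\Gamma^T\Gamma$, $u=\Gamma^T\xi$ and $\gamma=2\sqrt L$, noting that $\Psi\le\|\xi\|^2$. The resulting $w=\Gamma z$ satisfies the second claim, and $2\langle\xi,w\rangle-\|w\|^2\ge4hL$. Subtracting twice this inequality from the display gives $\|w\|^2\le8H$. □

### 4.2. Proof of the selection result

Fix $i$ and write $S=S_i$. In each half, $y=Z\beta+\xi$, where $\beta_l=-\rho_{il}$ and $\xi\sim\mathcal N(0,I_N)$ is independent of $Z$. The deterministic statements below hold on $\mathcal T_1$ in Round 1 and on $\mathcal T$ in Round 2. In both rounds $\|G_l\|^2\le8N$ and $N-|U|\ge N/2$.

Write $b_U(x)_l=\langle g_l(U),x\rangle$ and put
$$M=\tfrac1{36}\big(2\Theta^*_{-i,-i}+4G^TG/N\big),\qquad E(z)=\{l:|(Mz)_l|>5\tau\}.$$
The matrix $M$ does not depend on $U$, and its diagonal entries are at most $1$. The two terms of $b_U$ act on orthogonal subspaces. Bounding the first by (2.1), we get
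$$\Big\|\sum_lz_lg_l(U)\Big\|^2\le\frac2Nz^T\Theta^*_{-i,-i}z+\frac{4\|Gz\|^2}{N^2}=\frac{36}Nz^TMz.\tag{4.2}$$
In particular, $\|g_l(U)\|\le6/\sqrt N$.

If $U\supseteq S$, then $b_U(y-w)=\beta+b_U(\xi-w)$. Assumption 2 and (4.1) give
$$\|b_U(\xi-w)\|_\infty\le\tau/2\quad\Longrightarrow\quad D_U(S)\le\|w\|.\tag{4.3}$$
Taking $w=\xi$ shows that $D_U(S)$ is finite.

**Lemma 3.** *Let $A,B$ be candidates with $D_U(A),D_U(B)\le D<\infty$. Then there are $h\le D^2/(69L)$ and $z\in\tau\mathcal Z_h$ such that $E(z)\subseteq A\cup B$, and each of $A\setminus B$ and $B\setminus A$ has at most $k$ elements outside $E(z)$.*

*Proof.* Choose $x=b_U(y-w)\in\mathcal K(A)$ and $x'=b_U(y-w')\in\mathcal K(B)$ with $\|w\|,\|w'\|\le D$. Put $u=x-x'=b_U(w'-w)$. By (4.2),
$$\langle z,u\rangle\le12D\,(z^TMz/N)^{1/2},$$
so $\Psi\le144D^2/N$. Lemma 1 gives $z\in\tau\mathcal Z_h$ with $\|u-Mz\|_\infty\le\tau$ and $h\le144D^2/(N\tau^2)\le D^2/(69L)$.

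For $l\notin A\cup B$ we have $|u_l|\le2t_l\le4\tau$, so $l\notin E(z)$. For all but at most $k$ indices $l\in A\setminus B$ we have $|u_l|\ge13t_l>6\tau$, so $l\in E(z)$. The same argument applies to $B\setminus A$. □

**Lemma 4.** *Suppose that $S\in\mathcal C$ and that, for every $B\in\mathcal C$ and $U=F\cup S\cup B$,*
$$D_U(B)\le D_U(S)\quad\Longrightarrow\quad D_U(S)\le s.\tag{4.4}$$
*Then $S$ survives, and every survivor $A$ satisfies $D_U(A),D_U(S)\le s$ for $U=F\cup S\cup A$.*

*Proof.* The first claim is immediate. Let $A$ survive. If $D_U(A)\le D_U(S)$, apply (4.4). Otherwise survival forces $D_U(S)<D_U(A)\le s$. □

**Lemma 5.** *On $\mathcal T_1$, outside a first-half event of probability at most $4e^{-L}$, the set $A_0$ exists, $S\in\mathcal L$ and $|\mathcal U|\le e^{7kL}$.*

*Proof.* In Round 1 the matrix $M$ is deterministic. Condition on $Z$. For every $h$, every $z\in\tau\mathcal Z_h$ and every $|K|\le k$ such that $U=S\cup E(z)\cup K$ has at most $3d$ elements, apply Lemma 2 to the vectors $g_l(U)$ with $H=(h+k+1)L$. The total failure probability is at most
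$$\sum_h(2p)^hp^k\cdot2e^{-(h+k+1)L}\le4e^{-L}.$$
Since $12\sqrt{L/N}\le\tau/2$, (4.3) gives
$$D_U(S)^2\le8(h+k+1)L\quad\text{for all these }U.$$

Now let $U=S\cup B$ and $D_U(B)\le D_U(S)=:D$. By Lemma 3, $U$ has the above form with $h\le D^2/(69L)$. Hence $D^2\le\frac8{69}D^2+16kL$, so $D^2\le32kL\le s_1^2$. This is (4.4). By Lemma 4, $A_0$ exists and $S\in\mathcal L$.

Finally, $s_1^2\le128kL$. By Lemma 3, every $A\in\mathcal L$ satisfies $A_0\cup A=A_0\cup E(z)\cup K$ with $z\in\tau\mathcal Z_h$, $h\le2k$ and $|K|\le k$. There are at most $2(2p)^{2k}p^k\le e^{3kL}$ such unions. Thus $|\mathcal U|\le e^{6kL}p^k\le e^{7kL}$. □

For the rest of this subsection, condition on a first half for which $\mathcal T_1$ and the conclusions of Lemma 5 hold. The symbols $Z$, $y$ and $\xi$ now refer to the second half.

**Lemma 6.** *On $\mathcal T_2$, outside an event of probability at most $6e^{-L}$, the constraints (3.1) are feasible.*

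*Proof.* Let $\theta_l$ be column $l$ of
$$(\Sigma^*_{-i,-i})^{-1}=\Theta^*_{-i,-i}-\Theta^*_{-i,i}\Theta^*_{i,-i},$$
and take $G_l=Z\theta_l$. The vector $\theta_l$ is $2d$-sparse and satisfies $\|\theta_l\|_\Sigma\le1$ and $\langle\theta_l,v\rangle_\Sigma=v_l$. In particular, $\|G_l\|^2\le2N\le4N\omega_l$ on $\mathcal T_2$.

Fix $U\in\mathcal U$. Let a tilde denote the residual after $\Sigma$-orthogonal projection onto the vectors supported on $U$. Since $b_U(Za)=a$ for every $a$ supported on $U$,
$$b_U(Zv)_l-v_l=(Z_U^+Z\tilde v)_l+\left[\frac{\langle Z\tilde\theta_l,P_U^\perp Z\tilde v\rangle}{N-|U|}-\tilde v_l\right].\tag{4.5}$$
The pair $(Z\tilde\theta_l,Z\tilde v)$ is independent of $Z_U$, and $\langle\tilde\theta_l,\tilde v\rangle_\Sigma=\tilde v_l$.

Let $\|\tilde v\|_\Sigma=1$ and condition on $Z_U$. The first term in (4.5) is centred Gaussian, and its variance is at most $2/N$ on $\mathcal T_2$. After a rotation, the second term is a centred average of $N-|U|$ independent products of Gaussian variables with variances at most $1$. By Appendix A, for $x\le N$, the absolute value of (4.5) is at most $16\sqrt{x/N}$ on $\mathcal T_2$, outside an event of probability $6e^{-x}$.

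For a fixed support of $v$, the vector $\tilde v$ ranges over a space of dimension at most $k$, and (4.5) is linear in $\tilde v$. A $\frac12$-net of the unit sphere of this space, of size at most $5^k$, controls the supremum up to a factor $2$. Take $x=10kL$. There are at most $e^{7kL}(5p)^kp\le e^{9kL}$ choices of $U$, support, net point and $l$. Hence, outside an event of probability $6e^{-L}$,
$$|b_U(Zv)_l-v_l|\le32\sqrt{10kL/N}\,\|\tilde v\|_\Sigma$$
for all admissible $U,v,l$. On $\mathcal T_2$,
$$\|P_U^\perp Zv\|^2=\min_{\operatorname{supp}a\subseteq U}\|Z(v-a)\|^2\ge N\|\tilde v\|_\Sigma^2/2 .$$
Since $\omega_l\ge1/2$ and $32\sqrt{40}<210$, (3.1) follows. □

*Proof of Theorem 1.* The selected $G$, and hence $M$, depends only on the first half and on $Z$. Condition on $Z$ as well, so that only $\xi$ is random.

For $W\in\mathcal U$ let $h(W)$ be the smaller of $7k$ and the least $h$ such that $W=A_0\cup S\cup E(z)$ for some $z\in\tau\mathcal Z_h$. If no such $h$ exists, put $h(W)=7k$. Then $\sum_{W\in\mathcal U}e^{-h(W)L}\le1+2=3$. By Lemma 2 and (4.2), outside an event of probability $6e^{-L}$, every $W\in\mathcal U$ has a vector $w_W$ with
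$$\|w_W\|^2\le8(h(W)+1)L\le64kL,\qquad\|b_W(\xi-w_W)\|_\infty\le12\sqrt{L/N}.\tag{4.6}$$
Next apply (A.1) with $x=9kL$. Outside a further event of probability $e^{-L}$,
$$\|(P_{W\cup K}-P_W)\xi\|\le6\sqrt{kL}\quad\text{for all }W\in\mathcal U,\ |K|\le k.\tag{4.7}$$

We claim that, on $\mathcal T$,
$$D_U(S)^2\le8(h(W)+1)L\tag{4.8}$$
whenever $W\in\mathcal U$, $S\cup W\subseteq U$, $|U\setminus W|\le k$ and $|U|\le3d$. The point is that the choice of the $k$ extra variables does not enter the bound.

To prove (4.8), put $\eta=\xi-w_W$ and $v=Z_U^+\eta$. Splitting $\eta=Zv+P_U^\perp\eta$ gives
$$b_U(\eta)-b_W(\eta)=[v-b_W(Zv)]+\Big(\frac1{N-|U|}-\frac1{N-|W|}\Big)G^TP_U^\perp\eta .$$
The vector $v$ has at most $k$ non-zero entries outside $W$. Its entries in $W$ affect neither side of the second constraint in (3.1) for the set $W$, so that constraint applies to $v$. Moreover, $P_W^\perp Zv=(P_U-P_W)\eta$ has norm at most $14\sqrt{kL}$, by (4.6) and (4.7). The first term is therefore at most $4200\,kL/N$ in sup-norm.

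On $\mathcal T_2$ we have $\|\xi\|^2\le2N$, because $\xi$ is the second half multiplied by $\Theta^*e_i$. Hence $\|\eta\|\le2\sqrt N$, and the second term is at most $(4k/N^2)\sqrt{8N}\cdot2\sqrt N\le23k/N$ in sup-norm. Altogether,
$$\|b_U(\eta)\|_\infty\le12\sqrt{L/N}+4223\,kL/N\le\tau/2,$$
and (4.3) gives (4.8).

Now let $B\in\mathcal L$, $U=A_0\cup S\cup B$ and $D_U(B)\le D_U(S)=:D$. Take $z$ from Lemma 3 for the pair $S,B$, and put $W=A_0\cup S\cup E(z)$. Then $W\subseteq U$ and $|U\setminus W|\le k$. Thus $W\in\mathcal U$ and $h(W)\le D^2/(69L)$. By (4.8), $D^2\le\frac8{69}D^2+8L$, so $D^2\le16L\le s_2^2$. This is (4.4).

By Lemma 4, a survivor $\hat A_i$ exists, and $D_U(\hat A_i),D_U(S)\le s_2\le\sqrt{64L}$ for $U=A_0\cup S\cup\hat A_i$. Lemma 3 applies to this pair with $h\le64/69$. So $h=0$ and $E(z)=\emptyset$, which is the assertion for node $i$.

The exceptional events for one node have total probability at most $Ce^{-L}=C/(np)$. A union bound over $i$ finishes the proof. □

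### 4.3. Proof of the consistency and inference results

Fix $i,j$ and write $\theta=\Theta^*_{ij}$. Define the oracle quantities
$$V^\circ=S_i\cup S_j\cup\{i,j\},\qquad\nu^\circ=n-|V^\circ|+1,\qquad\Omega^\circ=\nu^\circ(X_{V^\circ}^TX_{V^\circ})^{-1},$$
and put $f(\Omega)=(\Omega_{ij}-\theta)/(\Omega_{ii}\Omega_{jj}+\Omega_{ij}^2)^{1/2}$.

**Lemma 7.** *With probability at least $1-Ce^{-2L}$, we have $|\Omega^\circ_{ab}-\Theta^*_{ab}|\le C\sqrt{L/n}$ for $a,b\in\{i,j\}$. Moreover, $\Omega^\circ_{ij}-\theta=O_{\mathbb P}(n^{-1/2})$ uniformly, and*
$$\sup_x\big|\mathbb P\{\sqrt{\nu^\circ}f(\Omega^\circ)\le x\}-\Phi(x)\big|\le CL/\sqrt n .$$

*Proof.* Let $i\ne j$. Columns $i$ and $j$ of $\Theta^*$ are supported on $V^\circ$, so $(\Sigma^*_{V^\circ V^\circ})^{-1}$ and $\Theta^*$ have the same $\{i,j\}$ block. Regress column $i$ on $V^\circ\setminus\{i\}$, and let $-t$ be the fitted coefficient of column $j$. Gaussian regression theory gives
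$$\mathrm{RSS}_i(V^\circ)=\nu^\circ q_1,\qquad \mathrm{RSS}_j(V^\circ\setminus\{i\})=\frac{\nu^\circ q_2}{1-\theta^2},\qquad t=\theta+\zeta\sqrt{\frac{1-\theta^2}{q_2}},$$
where $\nu^\circ q_1\sim\chi^2_{\nu^\circ}$, $\nu^\circ q_2\sim\chi^2_{\nu^\circ+1}$ and $\zeta\sim\mathcal N(0,1/\nu^\circ)$ are independent. Block inversion yields
$$\Omega^\circ_{ii}=\frac1{q_1},\qquad\Omega^\circ_{ij}=\frac t{q_1},\qquad\Omega^\circ_{jj}=\frac{1-\theta^2}{q_2}+\frac{t^2}{q_1},$$
$$f(\Omega^\circ)=\frac{t-\theta q_1}{\sqrt{(1-\theta^2)q_1/q_2+2t^2}} .$$
These last four formulas also hold for $i=j$, with $t=\theta=1$.

The vector $e=(\zeta,q_1-1,q_2-1)$ is $O_{\mathbb P}(n^{-1/2})$, and $\|e\|\le C\sqrt{L/n}$ with probability at least $1-Ce^{-2L}$. This gives the first two claims.

For $\|e\|\le1/10$ the expression under the root is at least $0.4$, whatever the value of $\theta$. Taylor's formula therefore gives, uniformly in $\theta$,
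$$f(\Omega^\circ)=\frac{\sqrt{1-\theta^2}\,\zeta-\theta(q_1-1)}{\sqrt{1+\theta^2}}+O(\|e\|^2).$$
Multiply by $\sqrt{\nu^\circ}$. The linear term then has variance $1$. It is within $C/\sqrt n$ of $\Phi$ in Kolmogorov distance, by the Berry–Esseen theorem for $q_1$ and by independence. The remainder is at most $CL/\sqrt n$ with probability at least $1-Ce^{-2L}$. □

**Lemma 8.** *On $\mathcal T_1$, outside an event of probability $Ce^{-2L}$, the following holds simultaneously for all $1\le q\le d$ and all candidates $A_i,A_j$. If $|A_l\setminus S_l|\le q$ and $|S_l\setminus A_l|\le q$ for $l\in\{i,j\}$, then*
$$|\nu-\nu^\circ|\le Cq,\qquad|\hat\Omega_{ab}-\Omega^\circ_{ab}|\le CqL/n\quad\text{for }a,b\in\{i,j\}.$$

*Proof.* Fix $V'\supseteq V^\circ$ with $|V'\setminus V^\circ|=m\le6d$. For $l\in\{i,j\}$, the difference $\mathrm{RSS}_l(V^\circ)-\mathrm{RSS}_l(V')$ has law $\chi_m^2$. Apply (A.1) with $x=(m+2)L$. Outside an event of probability $Ce^{-2L}$, all such $V'$ satisfy
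$$\mathrm{RSS}_l(V^\circ)-\mathrm{RSS}_l(V')\le11L\,|V'\setminus V^\circ| .\tag{4.9}$$
By Lemma 7 we may also assume $\mathrm{RSS}_l(V^\circ)\ge n/2$.

The penalty per element in the definition of $K_l$ lies in $[12L,48L]$. Comparing $K_l$ with $V^\circ\setminus V_0$, which has at most $2q$ elements, gives
$$\mathrm{RSS}_l(V_0\cup K_l)+12L|K_l|\le\mathrm{RSS}_l(V^\circ)+96qL .$$
On the other hand, (4.9) for the set $V_0\cup K_l\cup V^\circ$ gives
$$\mathrm{RSS}_l(V_0\cup K_l)\ge\mathrm{RSS}_l(V^\circ)-11L(2q+|K_l|).$$
Hence $|K_l|\le118q$, and so $|\nu-\nu^\circ|\le Cq$. With $V'=V\cup V^\circ$ we obtain
$$\mathrm{RSS}_l(V^\circ)-CqL\le\mathrm{RSS}_l(V')\le\mathrm{RSS}_l(V)\le\mathrm{RSS}_l(V^\circ)+96qL.\tag{4.10}$$
All these residual sums are at least $n/4$ when $C_0$ is large.

Let $Q(V)$ be the $\{i,j\}$ block of $(X_V^TX_V)^{-1}$. By (2.1), the matrices $Q(V')-Q(V)$ and $Q(V')-Q(V^\circ)$ are positive semidefinite. By (4.10), their diagonal entries, and therefore all their entries, are at most $CqL/n^2$ in absolute value. The entries of $Q(V^\circ)$ are at most $2/n$ in absolute value. Multiplying by $\nu$ and $\nu^\circ$ proves the claim. □

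*Proof of Theorem 2.* Combine Theorem 1 with Lemmas 7 and 8 for $q=k$, and take a union bound over the $p^2$ pairs. This gives the error bound.

For $C_0$ large we have $r\le1/2$. The threshold $2r(\hat T_{ii}\hat T_{jj})^{1/2}$ then lies in $[r,3r]$, which gives both inclusions. □

*Proof of Theorem 3.* (a) The rate follows from Theorem 1 and Lemmas 7 and 8. The function $f$ is bounded and Lipschitz on $\{\Omega_{ii},\Omega_{jj}\in[1/2,2],\ |\Omega_{ij}|\le2\}$, uniformly in $\theta$. Therefore, with probability at least $1-C/n$,
$$\big|\sqrt\nu f(\hat\Omega)-\sqrt{\nu^\circ}f(\Omega^\circ)\big|\le CkL/\sqrt n .$$
Since $\Phi$ is Lipschitz, Lemma 7 gives the bound on $\Delta_{ij}$.

(b) For the stated $k$, both $\tau$ and $r$ are $O(\sqrt{L/n})$. Choose $C_2$ so that $C_2\sqrt{L/n}\ge\max\{30\tau,4r\}$.

If $k^*>k$, then $k^*\ge\sqrt{n/L}$, because $k^*<d$. In this case the bound is trivial.

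If $k^*\le k$, Assumption 2 holds. By Theorem 2, with probability at least $1-C/n$ we have $\hat S_l\subseteq S_l$ and $|S_l\setminus\hat S_l|\le k^*$ for all $l$. Lemma 8 is uniform in the candidates, so it applies to $\hat S_i,\hat S_j$ with $q=\max\{1,k^*\}$. Conclude as in (a). □

### 4.4. Proof of the lower bound

*Proof of Theorem 4.* Let $1\le m\le\min\{d-2,p^{1/3}\}$, $a=\sqrt{\log p/(20n)}$ and $u=e_1+e_2$. For $K\subseteq\{3,\dots,p\}$ with $|K|=m$, put
$$\Theta^K=I+a(u\mathbf 1_K^T+\mathbf 1_Ku^T)+ma^2uu^T .$$
Since $ma^2\le1/20$, the eigenvalues of $\Theta^K$ lie in $[1/2,2]$. Under $\Theta^K$, the coordinates $x_1,x_2$ of an observation are independent standard normal. Given them, the other coordinates are independent $\mathcal N(-a(x_1+x_2)\mathbf 1\{l\in K\},1)$.

Let $\ell_K$ be the likelihood ratio of $\Theta^K$ to $I$ for the whole sample, and let $J=|K\cap K'|$. Then
$$\mathsf E_I[\ell_K\ell_{K'}]=\mathsf E_I\exp(a^2J\|Xu\|^2)=(1-4a^2J)^{-n/2}\le p^{J/5}.$$
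For independent uniform $K,K'$, the variable $J$ is hypergeometric. Its exponential moments are at most the binomial ones (Hoeffding 1963, Theorem 4), so
$$\mathsf E\,p^{J/5}\le\exp\big(m^2p^{1/5}/(p-2)\big)\to1\quad\text{as }p\to\infty .$$
For large $p$, the mixture over $K$ is thus within total variation distance $1/2$ of the law under $I$. As $\Theta^K_{12}=ma^2$, every estimator errs by at least $ma^2/2$, with probability at least $1/4$, under $I$ or under some $\Theta^K$.

For the first claim take $m=k-1$. Every row then has at most $k$ non-zero off-diagonal entries. For the second claim take $m=d-2$. Every edge other than $\{1,2\}$ then has $|\rho|=a/\sqrt{1+ma^2}\ge\frac15\sqrt{\log p/n}$.

The term $n^{-1/2}$ follows by comparing $I$ with $I+\frac1{2\sqrt n}(e_1e_2^T+e_2e_1^T)$. The Kullback–Leibler divergence between the two samples is $-\frac n2\log(1-\frac1{4n})\le\frac14$, so Pinsker's inequality applies. Taking the larger of the two lower bounds finishes the proof. □

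## 5. Discussion

Avanesov, Polzehl, and Tabelow 2016 attribute the advantage of adaptive weights to the reduced penalization of non-zero entries. Theorem 3 shows that a suitable adaptive choice changes the order of the error: up to order $n/\log(np)$ strong edges per node leave the bound unaffected. Theorem 4 shows that the remaining cost of the weak edges is unavoidable.

The results have three limitations.

1. They concern the procedure of Section 3, which requires exhaustive search and has unoptimized constants. We make no claim for the adaptive or SCAD graphical lasso, or for polynomial-time methods.
2. The proofs use Gaussianity. The theorems of Avanesov et al. allow sub-Gaussian data, although their variance estimator also requires normality.
3. We assume exact sparsity, whereas Ren et al. 2015 also allow many very small non-zero entries.

## Appendix A. Tail bounds

By Laurent and Massart 2000, Lemma 1, for $x>0$ each of the events $\{\chi^2_m-m>2\sqrt{mx}+2x\}$ and $\{m-\chi_m^2>2\sqrt{mx}\}$ has probability at most $e^{-x}$. In particular,
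$$\mathbb P\{\chi^2_m>2m+3x\}\le e^{-x}.\tag{A.1}$$

Let $a,b$ be centred and jointly Gaussian with variances at most $1$, and write $ab=((a+b)^2-(a-b)^2)/4$. An average of $m$ independent copies of $ab$ is then within $4\sqrt{x/m}+4x/m$ of its mean, with probability at least $1-4e^{-x}$. For $m\ge N/2$ and $x\le N$, this deviation is at most $14\sqrt{x/N}$.

A centred Gaussian variable with variance at most $2/N$ exceeds $2\sqrt{x/N}$ in absolute value with probability at most $2e^{-x}$.

## Appendix B. Probability of the set $\mathcal T$

For $m\le N$, the singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Apply this with $t=\sqrt N/8$ to every whitened set of $m=\min\{4d,p\}$ columns in each half. For $C_0$ large we have $\sqrt m\le\sqrt N/8$, and
$$\mathbb P(\mathcal T^c)\le4p^{4d}e^{-N/128}\le1/n .$$

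## References

Avanesov, V., J. Polzehl, and K. Tabelow (2016). "Consistency results and confidence intervals for adaptive ℓ₁-penalized estimators of the high-dimensional sparse precision matrix". WIAS Preprint 2229.

Bellec, P. C. and C.-H. Zhang (2022). "De-biasing the lasso with degrees-of-freedom adjustment". *Bernoulli* 28.

Birgé, L. (2006). "Model selection via testing: an alternative to (penalized) maximum likelihood estimators". *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Davidson, K. R. and S. J. Szarek (2001). "Local operator theory, random matrices and Banach spaces". *Handbook of the Geometry of Banach Spaces*, Vol. I.

Feng, L. and C.-H. Zhang (2019). "Sorted concave penalized regression". *Ann. Statist.* 47.

Gao, M., W. M. Tai, and B. Aragam (2023). "KL-BSS: Rethinking optimality for neighbourhood selection in structural equation models". arXiv:2306.02244.

Hoeffding, W. (1963). "Probability inequalities for sums of bounded random variables". *J. Amer. Statist. Assoc.* 58.

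Janková, J. and S. van de Geer (2018). "Inference in high-dimensional graphical models". arXiv:1801.08512.

Javanmard, A. and A. Montanari (2014). "Confidence intervals and hypothesis testing for high-dimensional regression". *J. Mach. Learn. Res.* 15.

Kelner, J., F. Koehler, R. Meka, and A. Moitra (2020). "Learning some popular Gaussian graphical models without condition number bounds". *NeurIPS*. arXiv:1905.01282.

Laurent, B. and P. Massart (2000). "Adaptive estimation of a quadratic functional by model selection". *Ann. Statist.* 28.

Li, S. (2020). "Debiasing the debiased Lasso with bootstrap". *Electron. J. Statist.* 14.

Misra, S., M. Vuffray, and A. Y. Lokhov (2020). "Information theoretic optimal learning of Gaussian graphical models". *COLT*. arXiv:1703.04886.

Novikoff, A. (1962). "On convergence proofs on perceptrons". *Proc. Symposium on the Mathematical Theory of Automata* 12.

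Ren, Z., T. Sun, C.-H. Zhang, and H. H. Zhou (2015). "Asymptotic normality and optimalities in estimation of large Gaussian graphical models". *Ann. Statist.* 43.
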